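# Inverter Probing Without the Radiality Constraint: The Actual Grid Is the Largest One That Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probing the leaves of a radial feeder with smart inverters determines the feeder among all trees. Convex solvers, however, search over all resistive networks, and infinitely many of these explain the same data. This work asks what distinguishes the actual feeder among them. Its Laplacian turns out to be the greatest in the positive semidefinite order. The sparsest connected fit therefore has the *largest* $\ell_1$ norm, and a linear program finds it. The known $\ell_1$/log-determinant relaxation is shown to be asymptotically exact if and only if the ratio of its two parameters reaches a closed-form threshold. An explicit error bound is derived for noisy data. The analysis then moves to meshed grids. Determinant maximization recovers a grid for all line resistances if and only if deleting any one unprobed bus removes a line from the Kron-reduced network. In particular, it suffices to probe the leaves and three buses on every loop.

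## I. Introduction

An operator who does not know the topology of a feeder can perturb a few inverter injections and record how the bus voltages respond. Cavraro and Kekatos [1] proved that if all leaves are probed and all voltages are metered, no other tree yields the same response. Trees form a non-convex set, so their solver searches over all graph Laplacians. An $\ell_1$ penalty is meant to favor few lines, and a log-determinant penalty keeps the graph connected. They left open whether this relaxation finds the feeder.

Subsequent guarantees were obtained by enforcing radiality. The recursive algorithm of [2] assembles the tree from its level sets, and that work lists meshed grids as an open direction. Reference [3] notes that the relaxation lacks guarantees and replaces it by mixed-integer programs. Radiality also underlies the recovery of hidden buses from a Kron-reduced matrix [4], [5].

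Without a structural prior, the obstacle is that probing data have low rank. An unconstrained admittance matrix is determined only by voltage data of full rank [6]. For this reason, buses without excitation are often eliminated before estimation [7], which discards the lines incident to them.

We keep these buses and study the set of *all* grids that reproduce the probing data. There are three main results.

1. A radial grid probed at its leaves is the greatest element of this set (Theorem 1). Thus, the $\ell_1$ norm should be maximized. The inequality is stable, and yields an error bound under noise (Theorem 3).
2. The relaxation of [1] converges to the feeder if and only if its parameters satisfy one explicit inequality (Theorem 2).
3. For arbitrary graphs, a combinatorial condition characterizes the probing sets for which determinant maximization is exact for all resistances (Theorem 4). A linear program is then exact too.

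To our knowledge, these are the first exactness guarantees for convex topology recovery in the probing model of [1], and they extend its identifiability theorem to meshed grids. The closest observation is due to Ying, Cardoso, and Palomar [8]. They showed that a large $\ell_1$ penalty produces a complete graph in Laplacian-constrained Gaussian likelihood estimation. Their result does not order the exact fits or yield recovery by maximization. Our tools include Kron reduction [9] and harmonic vectors with prescribed zeros, a classical device in inverse problems for resistor networks [10].

Section II describes the set of fits. Sections III and IV treat radial and meshed grids. Section V gives examples, and Section VI concludes.

*Notation.* The canonical vectors are $\mathbf e_n$, and $\mathbf 1$ is the all-one vector. For a matrix, $|\mathbf A|$ is the determinant, $\|\mathbf A\|_{1\to1}$ is the largest absolute column sum, and $\mathbf A_{\mathcal S\mathcal S}$ is a principal submatrix. The relation $\preceq$ is the positive semidefinite order, and $[x]_+:=\max\{x,0\}$.

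## II. Modeling Preliminaries

### A. Grid and probing model

The grid is a connected simple graph $\mathcal G_o$ on $\mathcal N=\{0,\dots,N\}$, where bus $0$ is the substation. A line of resistance $r_{mn}>0$ has *weight* $w_{mn}=1/r_{mn}$, and other pairs have weight zero. Set $d_n:=\sum_m w_{mn}$. The *leaves* are the buses of degree one other than the substation.

Let $\mathbf L_o$ be the weighted Laplacian. Deleting its zeroth row and column gives $\boldsymbol\Theta_o\succ\mathbf 0$, and we write $\mathbf R_o:=\boldsymbol\Theta_o^{-1}$. Conversely, any symmetric $N\times N$ matrix extends to one with zero row sums through

$$\boldsymbol\Phi(\boldsymbol\Theta):=[-\mathbf 1\ \ \mathbf I]^\top\boldsymbol\Theta\,[-\mathbf 1\ \ \mathbf I].$$

Let $\mathcal M$ be the set of symmetric $\boldsymbol\Theta$ for which $\boldsymbol\Phi(\boldsymbol\Theta)$ has non-positive off-diagonal entries. Its members are positive semidefinite and represent all resistive networks on $\mathcal N$.

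We use the following standard fact [11]. For every $\mathcal S\subsetneq\mathcal N$, the matrix $[\mathbf L_o]_{\mathcal S\mathcal S}$ is a non-singular M-matrix. Its inverse is non-negative, and an entry is positive exactly when its two indices lie in the same component of the subgraph induced by $\mathcal S$.

The probed buses form a non-empty set $\mathcal C\subseteq\{1,\dots,N\}$. We call the buses in $\mathcal C\cup\{0\}$ *ports*. The remaining buses are *unprobed* and form the set $\mathcal U$. In the linearized model of [1], the noiseless voltage deviations are

$$\tilde{\mathbf V}=\mathbf R_o\mathbf I_{\mathcal C}\boldsymbol\Delta .$$

Here $\mathbf I_{\mathcal C}$ has columns $\{\mathbf e_b\}_{b\in\mathcal C}$, and the known probing matrix $\boldsymbol\Delta$ has full row rank. The networks that fit the data form the polyhedron

$$\mathcal K:=\{\boldsymbol\Theta\in\mathcal M:\boldsymbol\Theta\tilde{\mathbf V}=\mathbf I_{\mathcal C}\boldsymbol\Delta\}=\{\boldsymbol\Theta\in\mathcal M:\boldsymbol\Theta\mathbf R_o\mathbf I_{\mathcal C}=\mathbf I_{\mathcal C}\}.$$

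In this notation, [1, Th. 1] states that if $\mathcal G_o$ is a tree whose leaves are probed, then $\boldsymbol\Theta_o$ is the only member of $\mathcal K$ whose graph is a tree on $\mathcal N$.

### B. Grids with identical probing data

Let $\tilde{\mathbf R}$ be $\mathbf R_o$ bordered by a zero row and column for bus $0$. To a symmetric $\boldsymbol\Theta$ we attach four matrices indexed by $\mathcal N$:

$$\mathbf L:=\boldsymbol\Phi(\boldsymbol\Theta),\qquad \mathbf D:=\mathbf L_o-\mathbf L,\qquad \mathbf Q:=\tilde{\mathbf R}\mathbf D,\qquad \mathbf Z:=\tilde{\mathbf R}\mathbf D\tilde{\mathbf R}.$$

The rows of $\mathbf Q$ sum to zero, and its zeroth row vanishes. Deleting its zeroth row and column leaves $\mathbf I-\mathbf R_o\boldsymbol\Theta$. All lemmas are proved in the appendix.

**Lemma 1.** *It holds that $\mathbf D=\mathbf L_o\mathbf Q$ and $\mathbf Q=\mathbf Z\mathbf L_o$. Moreover, the following are equivalent:*

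- *$\boldsymbol\Theta\mathbf R_o\mathbf I_{\mathcal C}=\mathbf I_{\mathcal C}$;*
- *the rows of $\mathbf Q$ indexed by ports vanish;*
- *$\mathbf Z$ is supported on $\mathcal U\times\mathcal U$.*

*Every symmetric $\mathbf Z$ with this support arises from some symmetric $\boldsymbol\Theta$.*

For example, take $u\in\mathcal U$ and

$$\mathbf Z=\frac{t}{d_u}\mathbf e_u\mathbf e_u^\top,\qquad 0\le t\le1. \tag{1}$$

This is a partial star–mesh transformation. It multiplies the weights at $u$ by $1-t$, and adds $t\,w_{um}w_{un}/d_u$ to the weight between any two neighbors $m,n$ of $u$. The result lies in $\mathcal K$. Hence $\mathcal K$ is infinite as soon as one bus is unprobed.

## III. Topology Identification in Radial Grids

Throughout this section, **$\mathcal G_o$ is a tree and all its leaves are probed.** No structure is imposed on the competing networks.

### A. Extremality analysis

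The analysis rests on the fact that, in a tree with a single source, voltages fall with distance from the source.

**Lemma 2.** *If $[\mathbf L_o\mathbf f]_n\le0$ for all $n\ne j$, then $\mathbf f$ is non-increasing along every path starting at $j$.*

Each column of a competing Laplacian is an injection pattern with a single source. Applying these injections to the actual grid gives the main inequality.

**Theorem 1.** *For every $\boldsymbol\Theta\in\mathcal M$,*

$$\boldsymbol\Theta\preceq(1+2\eta)\,\boldsymbol\Theta_o,\qquad\text{where }\ \eta:=\|\boldsymbol\Theta\mathbf R_o\mathbf I_{\mathcal C}-\mathbf I_{\mathcal C}\|_{1\to1}.$$

*In particular, $\boldsymbol\Theta\preceq\boldsymbol\Theta_o$ for all $\boldsymbol\Theta\in\mathcal K$.*

*Proof.* Fix $j\in\mathcal N$ and put $\mathbf f:=\mathbf e_j-\mathbf Q\mathbf e_j$. By Lemma 1, $\mathbf L_o\mathbf f=\mathbf L\mathbf e_j$, which is non-positive outside entry $j$. Lemma 2 gives

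$$Q_{nj}\le Q_{bj}\quad\text{whenever } n\ne j\text{ lies on the path from } j\text{ to } b. \tag{2}$$

Now fix $n\neq0$, and let $b$ be a leaf descending from $n$, possibly $n$ itself. For each $j\ne n$, bus $n$ lies on the path from $j$ to $0$ or on the path from $j$ to $b$. Since $Q_{0j}=0$, inequality (2) yields $Q_{nj}\le[Q_{bj}]_+$.

Because $b$ is probed, $\sum_{j\ge1}|Q_{bj}|\le\eta$. Row $b$ sums to zero, so $|Q_{b0}|\le\eta$ and $\sum_j[Q_{bj}]_+=\frac12\sum_j|Q_{bj}|\le\eta$. Therefore

$$\sum_{j\ne n}[Q_{nj}]_+\le\eta. \tag{3}$$

Row $n$ also sums to zero, and so

$$Q_{nn}-\sum_{j\ne n}|Q_{nj}|=-2\sum_{j\ne n}[Q_{nj}]_+\ge-2\eta .$$

By Gershgorin's theorem, every eigenvalue of $\mathbf I-\mathbf R_o\boldsymbol\Theta$ has real part at least $-2\eta$. This matrix is similar to the symmetric matrix $\mathbf I-\mathbf R_o^{1/2}\boldsymbol\Theta\mathbf R_o^{1/2}$, and the claim follows. ∎

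The constant in Theorem 1 depends neither on the size of the feeder nor on its resistances. The leaf condition is necessary, since the weight of the line feeding an unprobed leaf can be raised without changing the data.

**Corollary 1.** *For every $\mathbf P\succ\mathbf 0$, the matrix $\boldsymbol\Theta_o$ is the unique solution of the linear program*

$$\max_{\boldsymbol\Theta\in\mathcal K}\ \operatorname{Tr}(\mathbf P\boldsymbol\Theta).$$

*It is also the unique maximizer of $|\boldsymbol\Theta|$ over $\mathcal K$.*

Indeed, both objectives are strictly smaller at any $\boldsymbol\Theta\neq\boldsymbol\Theta_o$ with $\mathbf 0\preceq\boldsymbol\Theta\preceq\boldsymbol\Theta_o$.

For $\boldsymbol\Pi:=\mathbf I+\mathbf 1\mathbf 1^\top$, the quantity $\operatorname{Tr}(\boldsymbol\Pi\boldsymbol\Theta)=\operatorname{Tr}\mathbf L$ is the $\ell_1$ norm of the off-diagonal entries of $\mathbf L$. This is the sparsity penalty of [1]. Among all exact fits, the actual feeder is the one it penalizes most.

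### B. Convex relaxation

Consider the relaxation of [1, Sec. III-C], with no prior information on lines. For $\mathbf W\succ\mathbf 0$ and $\lambda,\mu>0$, define

$$f(\boldsymbol\Theta):=\tfrac12\|\mathbf W^{1/2}(\boldsymbol\Theta\tilde{\mathbf V}-\mathbf I_{\mathcal C}\boldsymbol\Delta)\|_F^2,\qquad g(\boldsymbol\Theta):=\lambda\operatorname{Tr}(\boldsymbol\Pi\boldsymbol\Theta)-\mu\log|\boldsymbol\Theta|.$$

If the noiseless probing sequence is repeated $k$ times, the relaxation returns

$$\hat{\boldsymbol\Theta}_k:=\arg\min_{\boldsymbol\Theta\in\mathcal M}\ kf(\boldsymbol\Theta)+g(\boldsymbol\Theta).$$

Letting $k\to\infty$ is the same as sending $\lambda$ and $\mu$ to zero at a fixed ratio. By Corollary 1, the two terms of $g$ pull in opposite directions on $\mathcal K$. The outcome is decided by the numbers

$$\kappa_n:=d_n+\frac1{d_n}\sum_m w_{mn}^2\ \in(d_n,2d_n].$$

**Lemma 3.** *For every $\boldsymbol\Theta\in\mathcal K$, it holds that $\operatorname{Tr}\mathbf D\le\sum_{u\in\mathcal U}\kappa_uQ_{uu}$.*

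**Theorem 2.** *The sequence $\hat{\boldsymbol\Theta}_k$ converges. Its limit is $\boldsymbol\Theta_o$ if and only if*

$$\mu/\lambda\ \ge\ \kappa_u\qquad\text{for every unprobed bus } u. \tag{4}$$

*Otherwise, the limit is a connected network containing a loop.*

*Proof.* The function $g$ is strictly convex on the positive definite cone and has compact sublevel sets. It thus has a unique minimizer $\boldsymbol\Theta_*$ over $\mathcal K$. From

$$kf(\hat{\boldsymbol\Theta}_k)+g(\hat{\boldsymbol\Theta}_k)\le g(\boldsymbol\Theta_*),$$

the sequence stays in a compact sublevel set and $f(\hat{\boldsymbol\Theta}_k)\to0$. Every cluster point lies in $\mathcal K$ and has $g$-value at most $g(\boldsymbol\Theta_*)$. Hence $\hat{\boldsymbol\Theta}_k\to\boldsymbol\Theta_*$.

By convexity, $\boldsymbol\Theta_*=\boldsymbol\Theta_o$ if and only if the directional derivative

$$\operatorname{Tr}\big[(\lambda\boldsymbol\Pi-\mu\mathbf R_o)(\boldsymbol\Theta-\boldsymbol\Theta_o)\big]=\mu\operatorname{Tr}\mathbf Q-\lambda\operatorname{Tr}\mathbf D \tag{5}$$

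is non-negative for all $\boldsymbol\Theta\in\mathcal K$. By Lemmas 1 and 3, it is at least $\sum_{u\in\mathcal U}(\mu-\lambda\kappa_u)Q_{uu}$. Inequality (3) with $\eta=0$ and the zero row sums give $Q_{uu}\ge0$. Thus (4) is sufficient.

For the network (1), we have $\operatorname{Tr}\mathbf Q=t$ and $\operatorname{Tr}\mathbf D=t\kappa_u$. Then (5) equals $t(\mu-\lambda\kappa_u)$, so (4) is necessary.

Finally, $\boldsymbol\Theta_*\succ\mathbf 0$ describes a connected graph. If $\boldsymbol\Theta_*\ne\boldsymbol\Theta_o$, this graph is not a tree by [1, Th. 1]. ∎

A single line of resistance at most $\lambda/\mu$ at an unprobed bus therefore makes the limit wrong.

The verification task behaves differently. There, candidate lines with known resistances join distinct pairs of buses, and $\boldsymbol\Theta(\mathbf b)$ gives line $\ell$ the weight $b_\ell/r_\ell$. The relaxation of [1, Sec. IV-C] minimizes $kf(\boldsymbol\Theta(\mathbf b))-\mu\log|\boldsymbol\Theta(\mathbf b)|$ subject to $\mathbf 0\le\mathbf b\le\mathbf 1$ and $\mathbf 1^\top\mathbf b=N$.

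**Corollary 2.** *For every $\mu>0$, the minimizers of the verification relaxation converge to the actual binary status vector as $k\to\infty$.*

*Proof.* The feasible set is compact and contains the actual status vector. As above, every cluster point satisfies $\boldsymbol\Theta(\mathbf b)\in\mathcal K$ and $|\boldsymbol\Theta(\mathbf b)|\ge|\boldsymbol\Theta_o|$. Corollary 1 gives $\boldsymbol\Theta(\mathbf b)=\boldsymbol\Theta_o$, and the map $\mathbf b\mapsto\boldsymbol\Theta(\mathbf b)$ is injective. ∎

### C. Noisy data

Let $\hat{\mathbf R}$ be any estimate of $\mathbf R_o\mathbf I_{\mathcal C}$, and set $\mathbf E:=\boldsymbol\Theta_o\hat{\mathbf R}-\mathbf I_{\mathcal C}$. The columns of $\mathbf E$ are the spurious injections, per unit of probing, that would account for the error. Consider the convex problem

$$\max_{\boldsymbol\Theta\in\mathcal M}\ \log|\boldsymbol\Theta|\qquad\text{s.t.}\quad\|\boldsymbol\Theta\hat{\mathbf R}-\mathbf I_{\mathcal C}\|_{1\to1}\le\epsilon. \tag{6}$$

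**Theorem 3.** *If $\|\mathbf E\|_{1\to1}\le\epsilon\le1/(4N)$, then (6) has a solution $\hat{\boldsymbol\Theta}$, and*

$$(1-8N\epsilon)\,\boldsymbol\Theta_o\preceq\hat{\boldsymbol\Theta}\preceq(1+8\epsilon)\,\boldsymbol\Theta_o.$$

*If every actual line has weight greater than $16N\epsilon\max_n d_n$, then the $N$ heaviest lines of $\hat{\boldsymbol\Theta}$ are exactly the actual lines.*

*Proof.* The matrix $\boldsymbol\Theta_o$ is feasible. Take any feasible $\boldsymbol\Theta$ with $|\boldsymbol\Theta|\ge|\boldsymbol\Theta_o|$, and let $\eta$ be as in Theorem 1. The arithmetic–geometric mean inequality gives $\operatorname{Tr}(\mathbf R_o\boldsymbol\Theta)\ge N$, that is, $\operatorname{Tr}\mathbf Q\le0$.

By (3), each $Q_{nn}$ is at least $-\eta$, so each is at most $(N-1)\eta$. Using (3) again, the positive entries of any row of $\mathbf Q$ add up to at most $N\eta$. Since the rows sum to zero,

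$$\|\mathbf I-\boldsymbol\Theta\mathbf R_o\|_{1\to1}\le2N\eta. \tag{7}$$

Next,

$$(\mathbf I-\boldsymbol\Theta\mathbf R_o)(\mathbf I_{\mathcal C}+\mathbf E)=(\boldsymbol\Theta_o-\boldsymbol\Theta)\hat{\mathbf R},$$

and the right-hand side has norm at most $2\epsilon$. Hence $\eta\le2\epsilon+2N\eta\epsilon\le2\epsilon+\eta/2$, so $\eta\le4\epsilon$.

Theorem 1 now gives the upper bound. The lower bound follows from (7), because an induced norm bounds the spectral radius. These bounds make the set of such $\boldsymbol\Theta$ compact, so the maximum is attained.

Finally, $-8N\epsilon\mathbf L_o\preceq\mathbf D\preceq8N\epsilon\mathbf L_o$ implies $|D_{mn}|\le8N\epsilon\sqrt{d_md_n}$. Under the stated condition, every weight is thus in error by less than half the smallest actual line weight. ∎

## IV. Topology Identification in Meshed Grids

### A. Problem formulation

Now let $\mathcal G_o$ be any connected graph. Maximizing $|\boldsymbol\Theta|$ over $\mathcal K$ makes no reference to trees, so one can ask for which probing sets it remains exact.

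An *inner path* is a path between two distinct ports whose intermediate buses, if any, are all unprobed. An unprobed bus $u$ is a *bottleneck* if some two ports are joined by an inner path, and every inner path between them visits $u$.

The Kron reduction onto the ports links two ports exactly when an inner path joins them [9]. Thus $u$ is a bottleneck exactly when deleting it removes a line from the Kron-reduced graph. The property does not involve resistances and can be checked by graph search.

The components of the subgraph induced by $\mathcal U$ will be called *zones*.

### B. Identifiability analysis

The next lemma supplies the sign information that Lemma 2 provided for trees.

**Lemma 4.** *Let $\boldsymbol\Theta\in\mathcal K$ and $u,v\in\mathcal U$, possibly equal.*

*(a) Suppose two ports are joined by an inner path, and every inner path between them visits both $u$ and $v$. Then $Z_{uv}\ge0$.*

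*(b) If $u$ is a bottleneck, then $Q_{uj}\le0$ for all $j\in\mathcal U\setminus\{u\}$.*

*(c) If every unprobed bus is a bottleneck, then $\mathbf Z_{\mathcal U\mathcal U}$ and $\mathbf Q_{\mathcal U\mathcal U}$ are block diagonal with respect to the zones.*

**Theorem 4.** *For a connected graph $\mathcal G_o$ and a probing set $\mathcal C$, the following are equivalent.*

*(i) Every unprobed bus is a bottleneck.*

*(ii) For all line resistances, $\boldsymbol\Theta_o$ maximizes $|\boldsymbol\Theta|$ over $\mathcal K$.*

*(iii) For all line resistances, $\Theta_{uu}\le d_u$ for all $\boldsymbol\Theta\in\mathcal K$ and $u\in\mathcal U$.*

*When these hold, $\boldsymbol\Theta_o$ is the unique maximizer in (ii) and the unique solution of the linear program*

$$\max_{\boldsymbol\Theta\in\mathcal K}\ \sum_{u\in\mathcal U}\Theta_{uu}. \tag{8}$$

*Proof.* Assume (i), and let $\boldsymbol\Theta\in\mathcal K\setminus\{\boldsymbol\Theta_o\}$. Put $\mathbf G:=([\mathbf L_o]_{\mathcal U\mathcal U})^{-1}$, whose entries are positive within zones and zero across them. Lemma 1 gives $\mathbf Z_{\mathcal U\mathcal U}=\mathbf Q_{\mathcal U\mathcal U}\mathbf G$. By Lemma 4(a),

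$$0\le Z_{uu}=Q_{uu}G_{uu}+\sum_{j\in\mathcal U\setminus\{u\}}Q_{uj}G_{ju}.$$

Every term of the last sum is non-positive by Lemma 4(b). Hence $Q_{uu}\ge0$.

If $Q_{uu}=0$, then $Q_{uj}=0$ throughout the zone of $u$, and by Lemma 4(c) throughout $\mathcal U$. This cannot happen for all $u$, because $\mathbf Z\ne\mathbf 0$. Therefore $\operatorname{Tr}\mathbf Q>0$, or $\operatorname{Tr}(\mathbf R_o\boldsymbol\Theta)<N$. The arithmetic–geometric mean inequality gives $|\boldsymbol\Theta|<|\boldsymbol\Theta_o|$.

Furthermore, $\mathbf D=\mathbf L_o\mathbf Q$ and Lemma 4(b) yield

$$d_u-\Theta_{uu}=d_uQ_{uu}-\sum_{j\in\mathcal U\setminus\{u\}}w_{uj}Q_{ju}\ \ge\ d_uQ_{uu}\ \ge0,$$

and the last inequality is strict for some $u$. This proves (ii), (iii), and both uniqueness claims.

Conversely, suppose $u\in\mathcal U$ is not a bottleneck. Give the lines at $u$ the weight $\tau\in(0,1]$ and all other lines the weight $1$. Then $d_u\le N\tau$, and $d_n\le N$ for all $n$.

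Let $\mathcal S:=\mathcal U\setminus\{u\}$, let $\mathbf Z_1$ be $([\mathbf L_o]_{\mathcal S\mathcal S})^{-1}$ padded with zeros, and set

$$\mathbf K:=\mathbf L_o-\mathbf L_o\mathbf Z_1\mathbf L_o.$$

This is the Kron reduction eliminating $\mathcal S$. Its rows sum to zero, and those indexed by $\mathcal S$ vanish. For distinct $m,n\notin\mathcal S$, the Neumann series of the inverse gives

$$-K_{mn}=\sum_{\omega}\frac{\text{product of the weights along }\omega}{\text{product of } d_i\text{ over the intermediate visits of }\omega}, \tag{9}$$

where $\omega$ ranges over the walks from $m$ to $n$ with all intermediate buses in $\mathcal S$. In particular, $\mathbf K$ is a Laplacian.

The entry $K_{uu}$ is positive, being a Schur complement in $[\mathbf L_o]_{\mathcal U\mathcal U}\succ\mathbf 0$. Put $\mathbf y:=\mathbf K\mathbf e_u/K_{uu}$. Then $y_u=1$, all other entries lie in $[-1,0]$, and $\mathbf y$ is the image under $\mathbf L_o$ of a vector supported on $\mathcal U$. Define

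$$\mathbf L:=\tfrac12\big(\mathbf L_o+\mathbf K+\gamma\,\mathbf y\mathbf y^\top\big),\qquad\gamma:=N^{-N}.$$

By Lemma 1, the corresponding $\boldsymbol\Theta$ reproduces the data.

To see that $\boldsymbol\Theta\in\mathcal M$, consider distinct $b,c$ with $y_by_c>0$. Both are ports, and by (9) both are linked to $u$ through $\mathcal S$. So an inner path joins them. As $u$ is not a bottleneck, some such path avoids $u$. That path has unit weights and contributes at least $\gamma$ to (9). Thus $K_{bc}+\gamma y_by_c\le0$, and $\boldsymbol\Theta\in\mathcal K$.

Let $\bar{\mathbf y}$ be $\mathbf y$ without its zeroth entry. The Cauchy–Schwarz inequality gives $1=y_u^2\le d_u\,\bar{\mathbf y}^\top\mathbf R_o\bar{\mathbf y}$. Since $\mathbf K\succeq\mathbf 0$,

$$\Theta_{uu}\ge\frac\gamma2,\qquad|\boldsymbol\Theta|\ge2^{-N}\big|\boldsymbol\Theta_o+\gamma\bar{\mathbf y}\bar{\mathbf y}^\top\big|\ge2^{-N}\Big(1+\frac{\gamma}{N\tau}\Big)|\boldsymbol\Theta_o|.$$

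For small $\tau$, both (ii) and (iii) fail. ∎

It follows that two grids satisfying (i) for the same probing set cannot share their probing data unless they coincide. For a tree, (i) says exactly that all leaves are probed. For grids with few loops, it leads to a simple placement rule.

**Corollary 3.** *Suppose every leaf is probed and every cycle contains at least three ports. Then every unprobed bus is a bottleneck, and $\boldsymbol\Theta\preceq\boldsymbol\Theta_o$ for all $\boldsymbol\Theta\in\mathcal K$. In a grid with $N+s$ lines, the hypothesis can be met by probing the leaves and at most $3s$ other buses.*

*Proof.* Each zone is a tree. Given $u,v$ in one zone, possibly equal, extend the path between them to a maximal path in that zone. Unprobed buses have degree at least two, so this path extends at its two ends, by different lines, to ports $b$ and $c$.

If $b=c$, we obtain a cycle with one port. If a second inner path joined $b$ and $c$, there would be a cycle with at most two ports. So $u$ and $v$ lie on the unique inner path between two ports. In particular, every unprobed bus is a bottleneck.

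By Lemma 4(a) and (c), $\mathbf Z$ is entrywise non-negative. Hence $Q_{ub}=-\sum_{v\in\mathcal U}Z_{uv}w_{vb}\le0$ for every port $b$. Together with Lemma 4(b), this gives (3) with $\eta=0$, and the Gershgorin argument of Theorem 1 applies.

For the count, fix a spanning tree. For each of the $s$ remaining lines, make ports of its two ends and of one more bus on its fundamental cycle. A cycle using exactly one of these lines is that line's fundamental cycle. A cycle using two or more contains at least three of their ends. ∎

## V. Illustrative Examples

**Example 1 (rounding does not repair the relaxation).** Take the path $0$–$1$–$2$ with both weights equal to $w$, and probe bus $2$. The set $\mathcal K$ consists of the triangles with weight $xw$ on the two actual lines and weight $(1-x)w/2$ on $(0,2)$, for $0\le x\le1$. On this set, $g$ equals $3\lambda wx-\mu\log x$ plus a constant. The limit of the relaxation thus has

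$$x=\min\{1,\ \mu/(3\lambda w)\},$$

in agreement with $\kappa_1=3w$. If $\mu/\lambda<w$, the non-existent line $(0,2)$ is the heaviest. Rounding to a maximum-weight spanning tree then returns a wrong topology from unlimited noiseless data.

**Example 2 (two ports per loop do not suffice).** Consider the ring with $r_{01}=r_{23}=1$ and $r_{02}=r_{13}=2$. A unit probe at bus $3$ produces the voltages $(\frac12,1,\frac32)$. So does the path $0$–$1$–$2$–$3$ with all resistances equal to $\frac12$. Every method that is exact on radial feeders must therefore misidentify this ring. If bus $1$ is probed as well, program (8) recovers it.

**Example 3 (exact recovery without a greatest element).** Take ports $0,1,2,3$ and unprobed buses $4,5$. The lines are $(0,4)$, $(1,4)$, $(4,5)$, $(2,5)$, $(3,5)$, and the four lines between $\{0,1\}$ and $\{2,3\}$. Both unprobed buses are bottlenecks, so Theorem 4 applies.

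The choice $\mathbf Z=-t(\mathbf e_4\mathbf e_5^\top+\mathbf e_5\mathbf e_4^\top)$ gives a non-negative weight to every missing line, and so defines a member of $\mathcal K$ for small $t>0$. The associated $\mathbf D$ is indefinite. Hence Theorem 4 covers grids for which semidefinite dominance fails.

## VI. Conclusions

Once radiality is dropped, probing data leave a polyhedron of candidate grids. A radial feeder probed at its leaves is the greatest element of that polyhedron. This gives exact recovery by linear programming and settles when the relaxation of [1] is asymptotically exact. For meshed grids, determinant maximization is exact for all resistances precisely when every unprobed bus is a bottleneck.

The results assume the linearized single-phase model and voltage readings at all buses. The placement condition is a hypothesis on the actual grid, and Example 2 shows that the data cannot always confirm it. The noise bound is a worst-case statement for radial grids, and no simulations are reported. Explicit noise bounds for meshed grids, the smallest probing set satisfying the bottleneck condition, and multiphase feeders are left open.

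## Appendix

*Proof of Lemma 1.* Direct multiplication gives $\mathbf L_o\tilde{\mathbf R}=\mathbf I-\mathbf e_0\mathbf 1^\top$. Since $\mathbf D$ is symmetric and $\mathbf D\mathbf 1=\mathbf 0$, the two identities follow.

The equation $\boldsymbol\Theta\mathbf R_o\mathbf e_b=\mathbf e_b$ says that row $b$ of $\mathbf Q$ vanishes in columns $1,\dots,N$. It then vanishes entirely, because it sums to zero. As $\mathbf Q=\mathbf Z\mathbf L_o$ and $\mathbf Z=\mathbf Q\tilde{\mathbf R}$, the two matrices have the same zero rows. Symmetry of $\mathbf Z$ completes the equivalences.

Finally, let $\mathbf Z$ be symmetric and supported on $\mathcal U\times\mathcal U$. Then $\mathbf D:=\mathbf L_o\mathbf Z\mathbf L_o$ is symmetric with zero row sums, and $\tilde{\mathbf R}\mathbf D\tilde{\mathbf R}=\mathbf Z$ because $\mathbf Z\mathbf e_0=\mathbf 0$. ∎

*Proof of Lemma 2.* Let $(m,n)$ be a line, with $n$ farther from $j$ than $m$. Removing it leaves a component $\mathcal S$ that contains $n$ but not $j$. Then

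$$w_{mn}(f_n-f_m)=\sum_{i\in\mathcal S}[\mathbf L_o\mathbf f]_i\le0.\qquad∎$$

*Proof of Lemma 3.* By (3) with $\eta=0$, we have $[\mathbf L_o\mathbf Z\mathbf e_m]_j=Q_{mj}\le0$ for $j\ne m$. By Lemma 2, $\mathbf Z\mathbf e_m$ is non-increasing along paths starting at $m$. Every such path extends to one ending at a port, where $\mathbf Z\mathbf e_m$ vanishes. Hence $\mathbf Z$ is entrywise non-negative, and

$$Z_{mn}\le\min\{Z_{im},Z_{in}\}\quad\text{for distinct neighbors } m,n\text{ of any bus } i. \tag{10}$$

Expand $\operatorname{Tr}\mathbf D=\operatorname{Tr}(\mathbf Z\mathbf L_o^2)$ and use $[\mathbf L_o^2]_{ii}=\kappa_id_i$. This gives

$$\operatorname{Tr}\mathbf D=\sum_i\Big[\kappa_id_iZ_{ii}-2d_i\sum_mw_{im}Z_{im}+\sum_{m\ne n}w_{im}w_{in}Z_{mn}\Big],$$

where the last sum is over ordered pairs. Also, $Q_{ii}=d_iZ_{ii}-\sum_mw_{im}Z_{im}$. Therefore

$$\sum_i\kappa_iQ_{ii}-\operatorname{Tr}\mathbf D=\sum_i\Big[(2d_i-\kappa_i)\sum_mw_{im}Z_{im}-\sum_{m\ne n}w_{im}w_{in}Z_{mn}\Big].$$

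Since $Q_{ii}=0$ at ports, it suffices to show that each bracket is non-negative.

Fix $i$, and put $p_m:=w_{im}/d_i$ and $z_m:=Z_{im}\ge0$. Then $\sum_mp_m=1$ and $2d_i-\kappa_i=d_i(1-\sum_mp_m^2)$. By (10), the bracket is at least $d_i^2$ times

$$F(\mathbf z):=\Big(1-\sum_mp_m^2\Big)\sum_mp_mz_m-\sum_{m\ne n}p_mp_n\min\{z_m,z_n\}.$$

We have $F(\mathbf z)=\int_0^\infty F(\mathbf 1_{\{m:z_m>t\}})\,dt$, so it is enough to consider the indicator of a set $\mathcal A$. With $P:=\sum_{m\in\mathcal A}p_m$,

$$F(\mathbf 1_{\mathcal A})=P\sum_{m\notin\mathcal A}p_m(1-p_m)+(1-P)\sum_{m\in\mathcal A}p_m^2\ \ge0.\qquad∎$$

*Proof of Lemma 4.* For a port $b$ and $u\in\mathcal U$, let $\mathcal S_b^u$ be the component containing $b$ in the subgraph induced by $\{b\}\cup(\mathcal U\setminus\{u\})$. Let $\boldsymbol\phi_b^u$ equal $1$ at $b$, vanish at $u$ and at the other ports, and satisfy $[\mathbf L_o\boldsymbol\phi_b^u]_n=0$ for $n\in\mathcal U\setminus\{u\}$. By the M-matrix fact of Section II-A, this vector is non-negative and its support is $\mathcal S_b^u$.

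If $u$ has a neighbor in $\mathcal S_b^u$, then $\alpha:=-[\mathbf L_o\boldsymbol\phi_b^u]_u$ is positive. Since $\mathbf Z$ is supported on $\mathcal U\times\mathcal U$,

$$\mathbf Z\mathbf L_o\boldsymbol\phi_b^u=-\alpha\,\mathbf Z\mathbf e_u. \tag{11}$$

(a) Name the two ports $b,c$ so that a fixed inner path from $b$ to $c$ visits $u$ no later than $v$. Put $\boldsymbol\phi:=\boldsymbol\phi_b^u$ and $\boldsymbol\psi:=\boldsymbol\phi_c^v$. The predecessor of $u$ on the path lies in $\mathcal S_b^u$, and the successor of $v$ lies in $\mathcal S_c^v$. So (11) applies to both vectors, with constants $\alpha,\beta>0$.

We claim that $u\notin\mathcal S_c^v$. This holds by definition if $u=v$. Otherwise, one could follow the fixed path from $b$ to $u$ and continue to $c$ inside $\mathcal S_c^v$. That would yield an inner path avoiding $v$, contrary to the hypothesis.

Thus neither support contains $u$. The supports are disjoint and no line joins them, since otherwise their union would contain an inner path from $b$ to $c$ avoiding $u$. Consequently, $\boldsymbol\phi^\top\mathbf L_o\boldsymbol\psi=0$. The form $\boldsymbol\phi^\top\mathbf L\boldsymbol\psi$ involves only off-diagonal entries of $\mathbf L$, so it is non-positive. Hence

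$$\alpha\beta Z_{uv}=\boldsymbol\phi^\top\mathbf D\boldsymbol\psi\ge0.$$

(b) Use the same construction with $v=u$. One of the two vectors vanishes at $j$, say $\boldsymbol\phi$. Then $[\mathbf L\boldsymbol\phi]_j\le0=[\mathbf L_o\boldsymbol\phi]_j$. By (11), $0\le\boldsymbol\phi^\top\mathbf D\mathbf e_j=-\alpha Q_{uj}$.

(c) Let $\mathcal W\ne\mathcal W'$ be zones. Pick $u\in\mathcal W$, and let $b,c$ be ports for which $u$ is a bottleneck. Both are adjacent to $\mathcal W$. They are not both adjacent to $\mathcal W'$, for then an inner path would avoid $u$. Say $b$ is not adjacent to $\mathcal W'$.

Let $\mathbf h$ equal $1$ at $b$, vanish at the other ports, and satisfy $[\mathbf L_o\mathbf h]_n=0$ on $\mathcal U$. Then $\mathbf h$ is non-negative, positive on $\mathcal W$, and zero on $\mathcal W'$. Moreover, $\mathbf D\mathbf h=\mathbf L_o\mathbf Z\mathbf L_o\mathbf h=\mathbf 0$. For $j\in\mathcal W'$, it follows that

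$$0=[\mathbf L\mathbf h]_j=\sum_{i\ne j}L_{ji}h_i.$$

All terms are non-positive, so $L_{ji}=0$ for $i\in\mathcal W$.

Thus $\mathbf D_{\mathcal U\mathcal U}$ is block diagonal. So is $\mathbf G=([\mathbf L_o]_{\mathcal U\mathcal U})^{-1}$, and hence so are $\mathbf Q_{\mathcal U\mathcal U}=\mathbf G\mathbf D_{\mathcal U\mathcal U}$ and $\mathbf Z_{\mathcal U\mathcal U}=\mathbf G\mathbf D_{\mathcal U\mathcal U}\mathbf G$. ∎
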